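# Tight Convergence Rates of Passivity-Based Primal-Dual Dynamics with Branchwise Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much speed stable zeros can add to the generalized primal-dual dynamics of Yamashita, Hatanaka, Yamauchi and Fujita on inequality constrained convex programs. We consider one primal and one dual filter with unit integral gains, Lipschitz constraints, and normalized initial data with the compensators at rest. Let $\alpha$ and $\beta$ be the DC gains added to the primal and dual integrators, with $\alpha+\beta>0$. We prove that, for large $T$, the worst KKT residual and the worst cost error at time $T$, over problems of all dimensions, equal $[(1+\alpha T)(1+(\alpha+\beta)T)]^{-1/4}$ up to absolute constants. In particular, the flow with a one-sided quadratic penalty has the exact rate $T^{-1/4}$. The lower bounds come from sawtooth waves traveling through the multipliers of a nondegenerate linear program. We also find the best rate attainable by tuning the dual filter to $T$. Finally, we show that projecting the output of this filter, rather than each branch, gives the rate $(1+(\alpha+\beta)T)^{-1/2}$.

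*Keywords:* Primal-dual dynamics; Convex optimization; Passivity; Convergence rate; Lower bounds.

## 1 Introduction

Primal-dual dynamics solve a convex program by a feedback loop of integrators, and they may oscillate forever when the cost is not strictly convex. Yamashita et al. [1] replace the integrators by passive filters and prove convergence when every primal filter has a stable zero. To handle inequality constraints, they split the dual filter into parallel branches and keep each branch nonnegative. Their simulations suggest that zeros in this filter accelerate convergence.

The family in [1] contains the augmented Lagrangian dynamics of [2,3]. Convergence of penalized saddle flows without strict convexity is studied by Feijer and Paganini [4], Holding and Lestas [5] and Hauswirth et al. [6]. Hallinan and Lestas [7] show that the dynamics of [1] minimize a transient cost functional. Exponential rates are known for Rockafellar's augmented Lagrangian [8] under strong convexity [9,10]. We know of no earlier worst-case rate for the branchwise projected filter on general convex programs.

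A natural guess is the rate $T^{-1/2}$, which is tight for the extragradient method [11,12]. More precisely, let $\alpha$ and $\beta$ be the DC gains of the branches added to the primal and dual integrators. Without projections, a slow oscillation of frequency $\omega$ decays at a rate close to $(\alpha+\beta)\omega^2/2$. This suggests a residual of order $((\alpha+\beta)T)^{-1/2}$, wherever the zeros are placed.

In this paper, we show that the guess fails. The added dual branches act as rectifiers, even near a nondegenerate solution, and provide almost no damping while a multiplier falls. A waveform that rises slowly and falls quickly therefore survives for a long time. For large $T$ and the normalized instances of Definition 1, our main results are the following.

1. If $\alpha+\beta>0$, the worst residual and cost error have the exact order $[(1+\alpha T)(1+(\alpha+\beta)T)]^{-1/4}$ (Theorem 1). Dual zeros alone give $T^{-1/4}$. With a primal zero, the effective damping is $\sqrt{\alpha(\alpha+\beta)}$ rather than $\alpha+\beta$.
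2. If the primal filter is fixed and the order, poles and gains of the added dual branches are optimized for $T$, the exact order is $T^{-1/2}(1+\alpha T)^{-1/4}$ (Theorem 2).
3. If $\alpha+\beta>0$, realizing the same dual transfer function with one projection per constraint attains the guessed rate (Theorem 3).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $w_\pm=\max\{0,\pm w\}$. The vector $[w]^+_\lambda$ has $l$-th element $0$ if $\lambda_l=0$ and $w_l<0$, and $w_l$ otherwise. Consider

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le0, \tag{1}$$

where $x\in\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$.

**Assumption 1.** The functions $f,g_1,\dots,g_m$ are convex and continuously differentiable, and (1) has a KKT point $(x^*,\lambda^*)$.

Let $f^*=f(x^*)$ and $L(x,\lambda)=f(x)+\lambda^\top g(x)$. For $\lambda\ge0$, define

$$v=-\nabla_xL(x,\lambda),\qquad w=g(x),\qquad p=[w]^+_\lambda,\qquad r=\sqrt{|v|^2+|p|^2}.$$

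The *residual* $r$ vanishes exactly at KKT points. It is the tangent residual of [12]. For any two pairs, convexity gives

$$\begin{aligned}L(x',\lambda')-L(x,\lambda)&\le -v'^\top(x'-x)+w^\top(\lambda'-\lambda)\\&\le -v'^\top(x'-x)+p^\top(\lambda'-\lambda).\end{aligned} \tag{2}$$

Write $\delta$ for the difference between the two pairs. Adding the first inequality to its counterpart with the pairs exchanged yields

$$\delta v^\top\delta x+\delta w^\top\delta\lambda\le0. \tag{3}$$

Taking one pair to be $(x^*,\lambda^*)$ and using $\lambda^\top w=\lambda^\top p$, we also obtain

$$\max\{|L(x,\lambda)-f^*|,\ |f(x)-f^*|\}\le r\,(|x-x^*|+|\lambda-\lambda^*|+|\lambda|). \tag{4}$$

**Fact 1** ([13, Theorem 3], [14, Theorem 3.1]). Let $F$ be continuous and monotone on a closed convex subset $\mathcal Z$ of a finite-dimensional Hilbert space, with normal cone $N_{\mathcal Z}$. From each point of $\mathcal Z$, the inclusion $\dot z\in-F(z)-N_{\mathcal Z}(z)$ has a unique Lipschitz solution on $[0,\infty)$. Its right derivative exists everywhere, is the element of least norm of the right-hand side, and has nonincreasing norm.

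## 3 Generalized primal-dual dynamics and sawtooth waves

### 3.1 Dynamics and performance measures

We apply the following filters from [1] to every variable and every constraint, respectively:

$$M(s)=\frac1s+\sum_{i\ge1}\frac{c_i}{s+a_i}+d,\qquad G^+(s)=\Big(\frac1s\Big)^++\sum_{j\ge1}\Big(\frac{\hat c_j}{s+\hat a_j}\Big)^++(\hat d)^+ .$$

The sums are finite and may be empty, $a_i,c_i,\hat a_j,\hat c_j>0$, and $d,\hat d\ge0$. With $c_0=\hat c_0=1$ and $a_0=\hat a_0=0$, the state equations are

$$\begin{aligned}\dot\xi_i&=-a_i\xi_i+c_iv,& x&=\textstyle\sum_{i\ge0}\xi_i+dv,\\ \dot\rho_j&=[-\hat a_j\rho_j+\hat c_jw]^+_{\rho_j},& \lambda&=\textstyle\sum_{j\ge0}\rho_j+\hat d\,w_+,\end{aligned} \tag{5}$$

where $\xi_i\in\mathbb R^n$ and $\rho_j\in\mathbb R^m_{\ge0}$. Define

$$\alpha=d+\sum_{i\ge1}\frac{c_i}{a_i},\qquad \beta=\hat d+\sum_{j\ge1}\frac{\hat c_j}{\hat a_j}.$$

The primal filter has a stable zero exactly when $\alpha>0$, and the dual filter exactly when $\beta>0$.

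For the state $z=(\xi,\rho)$ we use the norm associated with the storage functions of [1]:

$$\|z\|^2=\sum_{i\ge0}|\xi_i|^2/c_i+\sum_{j\ge0}|\rho_j|^2/\hat c_j .$$

A state is *at rest* if $\xi_i=0$ and $\rho_j=0$ for all $i,j\ge1$, and $\rho_0\ge0$. The state $z^*$ at rest with $(\xi_0,\rho_0)=(x^*,\lambda^*)$ is an equilibrium.

**Definition 1.** An *admissible instance* consists of a problem satisfying Assumption 1, with $g$ 1-Lipschitz, and an initial state at rest such that

$$|\lambda^*|\le1,\qquad \|z(0)-z^*\|\le1,\qquad r(0)\le1.$$

We denote by $\mathcal R(T)$ and $\mathcal E(T)$ the suprema of $r(T)$ and $|f(x(T))-f^*|$ over admissible instances of all dimensions.

Throughout, $C$ denotes absolute constants. The constants $K$ and the thresholds $T_0,T_1$ depend only on the filter coefficients. All of them may change from line to line.

### 3.2 Passivity estimates

Let $e=x-\xi_0$ and $\hat e=\lambda-\rho_0$ be the outputs of the added branches. Let $q=\|\dot z\|$, where $\dot z$ is the right derivative. All lemmas are proved in the Appendix.

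**Lemma 1.** Under Assumption 1, (5) has a unique solution from each initial state. If this state is at rest and $R=\|z(0)-z^*\|$, then:

(i) $\|z(t)-z^*\|\le R$, $\ \int_0^\infty|e|^2\le\alpha R^2/2$ and $\int_0^\infty|\hat e|^2\le\beta R^2/2$.

(ii) $q$ is nonincreasing, $e$ and $\hat e$ are locally absolutely continuous, and

$$\int_t^\infty|\dot e|^2\le\frac\alpha2q(t)^2,\qquad \int_t^\infty\Big(|\dot{\hat e}|^2+\sum_{i\ge1}|\dot\xi_i|^2+\sum_{j\ge1}|\dot\rho_j|^2\Big)\le Kq(t)^2 .$$

(iii) $\dot\rho_0=p$, $\ r\le q$, and

$$q(0)^2=r(0)^2+|v(0)|^2\sum_{i\ge1}c_i+|w_+(0)|^2\sum_{j\ge1}\hat c_j\le Kr(0)^2.$$

(iv) $|\alpha v-e|\le\sum_{i\ge1}|\dot\xi_i|/a_i$ and $|\beta w_+-\hat e|\le\sum_{j\ge1}|\dot\rho_j|/\hat a_j$. In particular, $|e|+|\hat e|\le Kq$.

The dual dissipation thus controls only the violation $w_+$. The next lemma converts this one-sided information into a bound on the whole residual. On a window $[t,2t]$, we write $\|\cdot\|_2$ for the $L^2$ norm.

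**Lemma 2.** Consider an admissible instance and $t\ge T_1$. Suppose that $Q:=q(t)\ge t^{-4/5}$ and $q(2t)\ge Q/2$. Then

$$\min\{\|v\|_2,\|p\|_2\}\ge\sqrt t\,Q/5, \tag{6}$$

$$\sqrt{1+\alpha t}\;t\,Q^2\le C\big(1+\sqrt t\,\|w_+\|_2\big). \tag{7}$$

### 3.3 Sawtooth waves in linear programs

For an invertible matrix $A$ and a vector $\lambda^*>0$, consider

$$\text{minimize } -\lambda^{*\top}Ax\quad\text{subject to } Ax\le0. \tag{8}$$

Its unique KKT point is $(0,\lambda^*)$, and $v=-A^\top(\lambda-\lambda^*)$. Slater's condition, linear independence of the constraints and strict complementarity all hold.

The following picture motivates the construction. Place $N$ multipliers on a ring, and let a sawtooth of unit norm travel around it at one site per unit time. Its falling edge produces a residual of order $N^{-1/2}$. Its rising ramp violates each constraint by only $N^{-3/2}$, so the dual branches dissipate at a rate of order $\beta/N^2$. If $\alpha=0$, the wave should survive until $T\approx N^2/\beta$, with residual $(\beta T)^{-1/4}$.

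A proof must track the falling edge, which carries only a fraction $1/N$ of the energy. The following comparison estimate is accurate enough for this.

**Lemma 3.** Let $\bar x,\bar\rho,y$ be smooth curves on $[0,T]$ such that

$$\bar\rho\ge0,\qquad y\ge0,\qquad \sigma:=y-A\bar x\ge0,\qquad \dot{\bar x}=-A^\top(\bar\rho+\beta y-\lambda^*). \tag{9}$$

Define $\bar z$ by $\bar\xi_0=\bar x-\alpha\dot{\bar x}$, $\bar\rho_0=\bar\rho$, and $\bar\xi_i=(c_i/a_i)\dot{\bar x}$, $\bar\rho_j=(\hat c_j/\hat a_j)y$ for $i,j\ge1$. Every solution of (5) for (8) satisfies

$$\|z(T)-\bar z(T)\|\le\|z(0)-\bar z(0)\|+2J_1+\sqrt{2J_2},$$

where

$$J_1=\int_0^T\big(\alpha|\ddot{\bar x}|+|\dot{\bar\rho}-A\bar x|\big),\qquad J_2=\int_0^T\Big(\beta\,\sigma^\top y+\sum_{i\ge1}\frac{c_i}{a_i^3}|\ddot{\bar x}|^2+\sum_{j\ge1}\frac{\hat c_j}{\hat a_j^3}|\dot y|^2\Big).$$

Now fix $N\ge1$ and $m=2N+1$. Identify a real trigonometric polynomial $\Phi$ of degree at most $N$ with the vector $m^{-1/2}(\Phi(2\pi l/m))_{l=1}^m$. The Euclidean inner product then equals the mean of the product over the circle, and nonnegative polynomials give nonnegative vectors. For $\nu>0$, define

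$$A\Phi=\nu\,(\Phi'+\operatorname{mean}\Phi),\qquad\text{so that}\qquad A^\top\Phi=\nu\,(-\Phi'+\operatorname{mean}\Phi). \tag{10}$$

This matrix is invertible and has norm $\Gamma:=N\nu$.

**Lemma 4.** There are trigonometric polynomials $P,Y$ of mean one and $U,V$ of mean zero, all of degree at most $N$, such that pointwise

$$P\ge0,\qquad 0\le Y\le\pi/2,\qquad -\pi\le U,V\le\pi,$$

$$U=-4Y',\qquad U'=Y-P,\qquad V'=1-P,$$

and

$$|P|^2\le3N,\qquad P^\top Y\le\frac4N,\qquad -P^\top U'\ge-P^\top V'\ge\frac N{4\pi}.$$

## 4 Convergence rate analysis

We first determine the rate of a fixed pair of filters. Put

$$\phi(T)=\big[(1+\alpha T)(1+(\alpha+\beta)T)\big]^{-1/4}.$$

**Theorem 1.** There is an absolute constant $C$ with the following property. For any $M$ and $G^+$ with $\alpha+\beta>0$, there is $T_0$ such that, for all $T\ge T_0$,

$$C^{-1}\phi(T)\le\mathcal R(T)\le C\phi(T),\qquad C^{-1}\phi(T)\le\mathcal E(T)\le C\phi(T).$$

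Both lower bounds hold on a linear program (8) of dimension at most $3\sqrt{1+\beta T/(1+\alpha T)}$.

**Proof.** *Upper bounds.* We claim that, for $t\ge T_1$,

$$q(2t)\le\max\{q(t)/2,\ C\phi(t)\}. \tag{11}$$

Since $t^{-4/5}\le\phi(t)$ for large $t$, we may assume the hypotheses of Lemma 2.

If $\beta\le\alpha$, Lemma 1 gives $\|v\|_2\le\alpha^{-1/2}+KQ$. Then (6) gives $Q\le C(\alpha t)^{-1/2}\le C\phi(t)$.

If $\beta>\alpha$, Lemma 1 gives $\|w_+\|_2\le\beta^{-1/2}+KQ$. For large $t$, (7) becomes $Q^2\le C\phi(t)^2+K\phi(t)^2Q$. Since $\phi(t)\to0$, again $Q\le C\phi(t)$. This proves (11).

As $\phi(2t)\ge2^{-3/4}\phi(t)$, we obtain

$$\frac{q(2t)}{\phi(2t)}\le\max\Big\{2^{-1/4}\frac{q(t)}{\phi(t)},\ 2C\Big\}.$$

The ratio $q/\phi$ is at most $K$ on $[T_1,2T_1]$. Iterating gives $r(T)\le q(T)\le C\phi(T)$ for $T\ge T_0$. For large $T$ we also have $|e|+|\hat e|\le Kq\le1$, so (4) gives $|f(x(T))-f^*|\le7r(T)$.

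*Lower bounds.* Let $\varepsilon\in(0,1)$ be an absolute constant to be chosen, and set

$$\nu=\frac{\varepsilon}{\sqrt{1+(\alpha+\beta)T}},\qquad N=\Big\lfloor\frac{\varepsilon}{\nu\sqrt{1+\alpha T}}\Big\rfloor\ge1,\qquad \kappa=\frac{\beta\nu^2}8. \tag{12}$$

Then $\Gamma\le1$, $\alpha T\Gamma^2\le\varepsilon^2$ and $\beta T\nu^2\le\varepsilon^2$. As $T\to\infty$ with the filters and $\varepsilon$ fixed, the quantities $\nu$, $\nu\sqrt N$ and $\alpha\Gamma$ tend to zero. We take $T$ so large that $\beta\nu\le1$.

Consider (8) with the matrix (10) and

$$\lambda^*=7+N^{-1/2}P(\cdot+\nu T),\qquad |\lambda^*|\le9.$$

Write $\Phi_t=\exp(-\kappa t)\,\Phi(\cdot+\nu t)$, and define

$$\bar x=U_t,\qquad y=\nu Y_t,\qquad \bar\rho=\lambda^*+U_t-\frac{\beta\nu}2(Y+1)_t .$$

By Lemma 4, $\bar\rho\ge1$ as a function, and $\sigma=\nu P_t\ge0$. The polynomial $\bar\rho+\beta y-\lambda^*=U_t+\frac{\beta\nu}2(Y-1)_t$ has mean zero. Hence

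$$-A^\top(\bar\rho+\beta y-\lambda^*)=\nu U'_t+\frac{\beta\nu^2}2Y'_t=\nu U'_t-\kappa U_t=\dot{\bar x},$$

which verifies (9). The same identity $Y'=-U/4$ gives

$$\dot{\bar\rho}-A\bar x=\frac{\beta\nu\kappa}2(Y+1)_t .$$

Using $|U'|\le C\sqrt N$, $|U''|\le N|U'|$ and $\kappa\le\nu$, we have

$$|\dot{\bar x}|+|A\bar x|\le C\nu\sqrt N,\qquad |\ddot{\bar x}|\le C\nu^2N^{3/2},$$

$$|y|\le C\nu,\qquad |\dot y|\le C\nu^2,\qquad \sigma^\top y\le4\nu^2/N.$$

It follows that

$$\begin{aligned}\sqrt N J_1&\le C\alpha T\Gamma^2+C\beta\nu\sqrt N\le C\varepsilon^2+o(1),\\ NJ_2&\le4\beta T\nu^2+K\alpha T\Gamma^4+K\beta T\nu^4N\le4\varepsilon^2+o(1).\end{aligned} \tag{13}$$

Start (5) at rest with $\rho_0(0)=\bar\rho(0)$ and output $x(0)=\bar x(0)$. These values determine $v(0)$, and we set $\xi_0(0)=x(0)-dv(0)$. Since $0\le w_+(0)\le y(0)$, we have $|v(0)-\dot{\bar x}(0)|\le\beta|y(0)|$. Therefore

$$r(0)\le q(0)\le K\nu\sqrt N,\qquad \sqrt N\,\|z(0)-\bar z(0)\|\le K\nu\sqrt N+K\alpha\Gamma=o(1).$$

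The added primal branches start from zero, so $|e(T)|\le\alpha\sup_t|v(t)|\le\alpha q(0)$. Also,

$$x-\bar x=(\xi_0-\bar\xi_0)+e-\alpha\dot{\bar x}.$$

Lemma 3 and (13) now give

$$|x(T)-\bar x(T)|+|\rho_0(T)-\bar\rho(T)|\le\frac{C\varepsilon+o(1)}{\sqrt N}. \tag{14}$$

On the other hand,

$$f(\bar x(T))-f^*=-\exp(-\kappa T)\,\nu N^{-1/2}P^\top U'\ge\frac{\nu\sqrt N}{8\pi},$$

and $f$ is $9N\nu$-Lipschitz. Every coordinate of $\bar\rho(T)$ is at least $(3N)^{-1/2}$. Thus, for a sufficiently small absolute $\varepsilon$ and all large $T$, (14) implies

$$f(x(T))-f^*\ge\frac{\nu\sqrt N}{16\pi},\qquad \rho_0(T)>0 .$$

The second inequality gives $p(T)=w(T)$. Hence $r(T)\ge|w(T)|\ge(f(x(T))-f^*)/9$.

For (8), the dynamics are positively homogeneous in $(z,\lambda^*)$. Dividing both by $9$ makes the instance admissible for large $T$, and divides the residual by $9$ and the cost error by $81$. Finally, (12) gives $\nu\sqrt N\ge\varepsilon\phi(T)/\sqrt2$ and the stated bound on $m\le3N$. ∎

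The threshold $T_0$ depends on the filters, so Theorem 1 leaves open the effect of tuning $G^+$ to the horizon. Put

$$\psi(T)=T^{-1/2}(1+\alpha T)^{-1/4}.$$

**Theorem 2.** There is an absolute constant $C$ with the following property. For every $M$, there is $T_0$, depending only on $M$, such that for $T\ge T_0$:

(i) There is one linear program (8), with one initial pair $(\xi_0(0),\rho_0(0))$, that is admissible for every $G^+$ and on which every $G^+$ has

$$r(T)\ge C^{-1}\psi(T),\qquad f(x(T))-f^*\ge C^{-1}\psi(T).$$

(ii) The filter $G^+=(1/s)^++(T)^+$ has $\mathcal R(T)\le C\psi(T)$ and $\mathcal E(T)\le C\psi(T)$.

**Proof.** (i) Take $\nu=\varepsilon/T$, and define $N$, $A$ and $\lambda^*$ by the same formulas as before. Then $N\ge1$ for large $T$, $\alpha T\Gamma^2\le\varepsilon^2$, and $\nu\sqrt N\ge\varepsilon\psi(T)/\sqrt2$. Use the curves

$$y=0,\qquad \bar x=V(\cdot+\nu t)-2\cos\nu t,\qquad \bar\rho=\lambda^*+V(\cdot+\nu t)-2\sin\nu t .$$

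Since $\nu t\le1$,

$$A\bar x=\nu\big(1-P(\cdot+\nu t)-2\cos\nu t\big)\le0 .$$

Moreover, $\bar\rho\ge1$, $\dot{\bar\rho}=A\bar x$ and $\dot{\bar x}=-A^\top(\bar\rho-\lambda^*)$. So (9) holds for every $G^+$. The bounds on $\dot{\bar x}$, $A\bar x$ and $\ddot{\bar x}$ are unchanged, and Lemma 4 gives $f(\bar x(T))-f^*\ge\nu\sqrt N/(4\pi)$.

Initialize as before. Now $w_+(0)=0$ and $v(0)=\dot{\bar x}(0)$, so the initial pair does not depend on $G^+$. Neither does $q(0)$, by Lemma 1(iii). Every term of $J_1$, $J_2$ and $\|z(0)-\bar z(0)\|$ that involves $G^+$ vanishes. Hence (14) holds uniformly in $G^+$, and the rest of the previous proof applies.

(ii) With this filter, (5) coincides with the dynamics for $G^+=(1/s)^+$ and the cost $f_T=f+\frac T2|g_+|^2$. The state, the equilibrium $z^*$ and the residual are the same. We apply Lemma 2 to the latter system, whose constants depend only on $M$.

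Lemma 1(i) for the original system gives $\int_0^\infty|w_+|^2\le1/(2T)$. Thus (7) yields (11) with $\psi$ in place of $\phi$, for $T_1\le t\le T$. Since $\psi(2t)\ge2^{-3/4}\psi(t)$, the same iteration gives $r(T)\le C\psi(T)$ and $f_T(x(T))-f^*\le7r(T)$. The proof is completed by

$$-r\le-\lambda^{*\top}w\le f(x)-f^*\le f_T(x)-f^*.\qquad ∎$$

**Remark 1.** The linear programs above depend on $T$, and their matrices are dense. The theorems do not determine the rate on one fixed problem or on a sparse class of problems.

## 5 Relation to augmented Lagrangian methods

As observed in [1], the dynamics of [2] have $(\alpha,\beta)=(1,0)$ and those of [3] have $(\alpha,\beta)=(0,1)$. Without projections, the two have the same loop transfer function on linear programs. Theorem 1 gives them different exponents, namely $1/2$ and $1/4$. More generally, we have the following.

**Corollary 1.** For every $\beta>0$, the projected saddle flow of

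$$f(x)+\rho^\top g(x)+\frac\beta2|g(x)_+|^2$$

has $\mathcal R(T)$ and $\mathcal E(T)$ of exact order $(\beta T)^{-1/4}$ for large $T$.

The loss can be removed by changing where the projection acts. Replace the second line of (5) by

$$\dot\rho_j=-\hat a_j\rho_j+\hat c_ju,\qquad \lambda=\sum_{j\ge0}\rho_j+\hat du,\qquad 0\le\lambda\perp u-w\ge0. \tag{15}$$

Individual branches may now be negative. If $\hat d>0$, then $\lambda=(\sum_j\rho_j+\hat dw)_+$. If $\hat d=0$, then $u_l=w_l$ when $\lambda_l>0$, and $u_l=\max\{w_l,\sum_j\hat a_j\rho_{jl}/\sum_j\hat c_j\}$ when $\lambda_l=0$. Each constraint still uses only its own signal.

This is the standard interconnection of a passive system with a complementarity relation [15]. For a proportional-integral filter it gives the flow of Rockafellar's augmented Lagrangian [8–10].

**Theorem 3.** Let $\alpha+\beta>0$, and use (15) in place of the second line of (5). There is $T_0$, depending only on the filters, such that for $T\ge T_0$,

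$$\max\{\mathcal R(T),\mathcal E(T)\}\le C\,(1+(\alpha+\beta)T)^{-1/2}.$$

**Proof.** Complementarity gives $\delta(u-w)^\top\delta\lambda\le0$, so (3) holds with $u$ in place of $w$. Hence the dissipation inequality (A.1) below holds with $u$ in place of $w_+$.

If $\hat d=0$, Fact 1 applies on the cone $\{\sum_j\rho_j\ge0\}$. If $\hat d>0$, it applies on the whole space. In that case the algebraic loop is solved as in A.1, with the convex term $|(\sum_j\rho_j+\hat dg(x))_+|^2/(2\hat d)$ replacing the two terms involving $g$. Parts (i) and (ii) of Lemma 1 follow as before.

In place of parts (iii) and (iv), we have

$$\dot\rho_0=u,\qquad |p|\le|u|,\qquad \beta u=\hat e+\sum_{j\ge1}\dot\rho_j/\hat a_j,$$

and the primal identity is unchanged. At time zero, $u_l$ equals either $p_l$ or, if $\hat d>0$, $-\rho_{0l}/\hat d$. Thus $q(0)\le K$.

Since $w^\top\dot\lambda=u^\top\dot\lambda$ almost everywhere, Step 1 of A.2 proves (6) with $u$ in place of $p$. We have $\|v\|_2\le\alpha^{-1/2}+KQ$ if $\alpha>0$, and $\|u\|_2\le\beta^{-1/2}+KQ$ if $\beta>0$. Using the larger of the two gains gives $Q\le C((\alpha+\beta)t)^{-1/2}$. The iteration following (11) completes the proof. ∎

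## 6 Conclusion

We have determined, up to absolute constants, the worst-case rate at large times of the passivity-based primal-dual dynamics on normalized inequality constrained problems. Under branchwise projection, this rate is the geometric mean of the rate without dual zeros and the rate suggested by linear analysis. We have also found the limit of tuning the dual filter to the horizon. Projecting the output of the filter recovers the rate suggested by linear analysis.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 1

The outputs are continuous functions of the state on $\mathcal Z=\{\rho_j\ge0\text{ for all }j\}$. This is clear if $d=0$. If $d>0$, then $x$ is the unique minimizer of the strongly convex function

$$f(x)+\Big(\sum_j\rho_j\Big)^{\!\top}g(x)+\frac{\hat d}2|g(x)_+|^2+\frac1{2d}\Big|x-\sum_i\xi_i\Big|^2.$$

Let $-F$ be the vector field of (5) without the brackets $[\cdot]^+_{\rho_j}$. For two states, (3) and $\delta w^\top\delta w_+\ge|\delta w_+|^2$ give

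$$\langle\delta F,\delta z\rangle\ge D:=d|\delta v|^2+\hat d|\delta w_+|^2+\sum_{i\ge1}\frac{a_i}{c_i}|\delta\xi_i|^2+\sum_{j\ge1}\frac{\hat a_j}{\hat c_j}|\delta\rho_j|^2. \tag{A.1}$$

This is the incremental form of the dissipation inequality in [1]. Fact 1 applies, and any two solutions satisfy $\frac d{dt}\frac12\|\delta z\|^2\le-D$. By Cauchy–Schwarz, $|\delta e|^2\le\alpha D$ and $|\delta\hat e|^2\le\beta D$.

Comparison with $z^*$ proves (i). Comparison with $z(\cdot+h)$ gives $\int_t^\infty D\le h^2q(t)^2/2$. This bounds the relevant difference quotients in $L^2$, and letting $h\to0$ proves (ii).

For (iii), fix one coordinate. Whenever $\rho_j>\hat c_j\rho_0$, we have $\dot\rho_j\le\hat c_jw\le\hat c_j\dot\rho_0$. Since the initial state is at rest, $\rho_j\le\hat c_j\rho_0$ at all times. So, where $w<0$, the conditions $\lambda=0$ and $\rho_0=0$ are equivalent. This gives $\dot\rho_0=p$, and hence $r\le q$. The formula for $q(0)$ follows from (5), and its bound from $w_+=p_+$.

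For (iv), the primal equations give $\alpha v=e+\sum_{i\ge1}\dot\xi_i/a_i$. In each dual coordinate,

$$|\hat c_jw_+-\hat a_j\rho_j|\le|\dot\rho_j|.$$

This is an equality if $\rho_j=0$, and follows from the 1-Lipschitz property of $(\cdot)_+$ if $\rho_j>0$. Divide by $\hat a_j$ and sum over $j\ge1$. ∎

### A.2 Proof of Lemma 2

*Step 1: the primal and dual residuals are comparable.* Let $\ell=L(x,\lambda)-f^*$. By (4) and Lemma 1, $|\ell|\le KQ$ on $[t,2t]$. Where $w_l\ne p_l$ we have $\lambda_l=0$, so $\dot\lambda_l=0$ almost everywhere on that set. Hence

$$\dot\ell=-v^\top\dot x+p^\top\dot\lambda=|p|^2-|v|^2+p^\top\dot{\hat e}-v^\top\dot e$$

almost everywhere. For any interval $I\subset[t,2t]$ of length $t/2$, Lemma 1(ii) gives

$$\Big|\int_I(|p|^2-|v|^2)\Big|\le KQ+K\sqrt t\,Q^2,\qquad \int_I(|p|^2+|v|^2)\ge\frac{tQ^2}8-KQ^2.$$

Since $Q\ge t^{-4/5}$, all error terms are at most $Kt^{-1/5}\cdot tQ^2$. For large $t$, therefore,

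$$\int_I|v|^2\ge\frac{tQ^2}{25},\qquad \int_I|p|^2\ge\frac{tQ^2}{25}. \tag{A.2}$$

This proves (6). From now on, let $I=[t,3t/2]$ and $h=\sqrt{1+\alpha t}/100\le t/2$. Write $\Delta\zeta(\tau)=(\zeta(\tau+h)-\zeta(\tau))/h$ for a signal $\zeta$, and $\|\cdot\|_I$ for the $L^2(I)$ norm.

*Step 2: an upper bound on $\Delta\rho_0$.* Put $\tilde\rho=\rho_0-\lambda^*$ and $\Psi_l=\tilde\rho_l|\tilde\rho_l|$. Then $\sum_l|\Psi_l|\le1$ and $\dot\Psi_l=2|\tilde\rho_l|p_l$. Since $p_+=w_+$, we have $\sum_l(\dot\Psi_l)_+\le2|w_+|$. Using $|b|=2b_+-b$, we obtain

$$B:=\sum_l\int_t^{2t}|\dot\Psi_l|\le2+4\sqrt t\,\|w_+\|_2 .$$

The scalar inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ and Fubini's theorem now give

$$\|\Delta\rho_0\|_I^2\le2B/h. \tag{A.3}$$

*Step 3: a lower bound on $\Delta\rho_0$.* We show that $\|\Delta\rho_0\|_I\ge\sqrt t\,Q/100$. Together with (A.3), this proves (7).

Suppose first that $\alpha=0$. For each coordinate,

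$$|p_l(\tau+h)|\le|\Delta\rho_{0l}(\tau)|+\int_\tau^{\tau+h}|\dot w_l| .$$

This is immediate if $p_l(\tau+h)=0$ or if $w_l$ vanishes somewhere on $[\tau,\tau+h]$. Otherwise, either $w_l>0$ throughout the interval, or $w_l<0$ and $\rho_{0l}$ decreases to a positive final value. In both cases $p_l=w_l$ throughout. Then $\Delta\rho_{0l}$ is the mean of $w_l$, and the inequality follows.

Since $g$ is 1-Lipschitz, $|\dot w|\le|\dot x|=|v|\le Q$. Thus $|p(\tau+h)|\le|\Delta\rho_0(\tau)|+Q/100$, and (A.2) on $I+h$ gives the claim.

Now suppose that $\alpha>0$. We integrate a convexity inequality along a time shift, as in the theory of Zames–Falb multipliers [16]. By (2),

$$v(\tau+h)^\top\Delta x(\tau)\le-\Delta\ell(\tau)+p(\tau)^\top\Delta\lambda(\tau). \tag{A.4}$$

By Lemma 1, both $v-e/\alpha$ and $\dot x-e/\alpha$ have $L^2$ norm at most $KQ$ on $[t,2t]$. Since $\Delta x$ is a moving average of $\dot x$,

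$$\|\Delta x-v(\cdot+h)\|_I\le KQ+\frac h\alpha\|\dot e\|_2\le KQ+\frac{hQ}{\sqrt{2\alpha}}\le\frac{\sqrt t\,Q}{50}$$

for large $t$. By (A.2), the integral over $I$ of the left side of (A.4) is at least $tQ^2/50$. Also, $|\int_I\Delta\ell|\le KQ$ and $\|\Delta\hat e\|_I\le KQ$. Therefore

$$\frac{tQ^2}{50}\le KQ+\sqrt t\,Q\big(\|\Delta\rho_0\|_I+KQ\big).$$

The error terms are absorbed as in Step 1, which proves the claim. ∎

### A.3 Proof of Lemma 3

Write the projections as $\dot\rho_j=-\hat a_j\rho_j+\hat c_j(w+\eta_j)$, where $\eta_j\ge0$ and $\eta_j^\top\rho_j=0$. Let $\delta$ denote the true value minus the barred value, with $\bar v=\dot{\bar x}$, $\bar w=A\bar x$ and $\bar\lambda=\bar\rho+\beta y$. For $i,j\ge1$,

$$\begin{aligned}\delta\dot\xi_0&=\delta v+\alpha\ddot{\bar x},\\ \delta\dot\xi_i&=-a_i\delta\xi_i+c_i\delta v-(c_i/a_i)\ddot{\bar x},\\ \delta\dot\rho_0&=\delta w+\eta_0-(\dot{\bar\rho}-A\bar x),\\ \delta\dot\rho_j&=-\hat a_j\delta\rho_j+\hat c_j(\delta w+\eta_j-\sigma)-(\hat c_j/\hat a_j)\dot y .\end{aligned}$$

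By (9), $\delta v^\top\delta x+\delta w^\top\delta\lambda=0$. The terms of $\frac d{dt}\frac12\|\delta z\|^2$ containing $\delta v$ or $\delta w$ therefore sum to

$$-d|\delta v|^2-\hat d\,\delta w^\top(w_+-y).$$

This is at most $\hat d\,\sigma^\top y$, because

$$\delta w^\top(w_+-y)=|w_+-y|^2+w_-^\top y+\sigma^\top w_+-\sigma^\top y\ge-\sigma^\top y .$$

The projection terms satisfy $\delta\rho_0^\top\eta_0\le0$ and $\delta\rho_j^\top(\eta_j-\sigma)\le(\hat c_j/\hat a_j)\sigma^\top y$. So all terms considered so far contribute at most $\beta\sigma^\top y$. Finally,

$$-\frac{a_i}{c_i}|\delta\xi_i|^2-\frac1{a_i}\delta\xi_i^\top\ddot{\bar x}\le\frac{c_i}{4a_i^3}|\ddot{\bar x}|^2,$$

and the same estimate applies to $\delta\rho_j$ and $\dot y$.

Let $E=\max_{[0,T]}\|\delta z\|$. Integration gives $E^2\le\|\delta z(0)\|^2+2EJ_1+2J_2$, which implies the lemma. ∎

### A.4 Proof of Lemma 4

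Take the classical Fejér–Korovkin kernel

$$P(\theta)=\frac2{N+2}\Big|\sum_{k=0}^N\sin\frac{(k+1)\pi}{N+2}\,\exp(\mathrm ik\theta)\Big|^2 .$$

It is even and nonnegative. Its Fourier coefficients satisfy $\hat P_0=1$, $|\hat P_k|\le1$ and $\hat P_1=\cos\frac\pi{N+2}\ge\frac12$. In particular, $|P|^2\le3N$.

From $1-\cos k\theta\le k^2(1-\cos\theta)$, we obtain

$$1-\hat P_k\le\frac{\pi^2k^2}{2(N+2)^2}.$$

Hence $\hat P_k\ge1/2$ for $1\le|k|\le\max\{1,(N+2)/\pi\}$, and $\sum_{k\ne0}\hat P_k^2\ge N/(4\pi)$.

With convolution normalized by $1/(2\pi)$, and with the second factors extended periodically from $(0,2\pi)$, define

$$Y=P*\Big(\frac\pi2\sin\frac\theta2\Big),\qquad U=-4Y',\qquad V=P*(\theta-\pi).$$

The pointwise bounds follow because $P$ is a probability density and the periodic function $\frac\pi2|\sin(\theta/2)|$ is $\frac\pi4$-Lipschitz.

The Fourier coefficients are $\hat Y_k=\hat P_k/(1-4k^2)$, $\hat V_0=0$, and $\hat V_k=\mathrm i\hat P_k/k$ for $k\ne0$. Thus $Y+4Y''=P$ and $V'=1-P$, which give the stated means and identities. Parseval's identity gives

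$$-P^\top U'=\sum_{k\ne0}\frac{4k^2}{4k^2-1}\hat P_k^2\ge\sum_{k\ne0}\hat P_k^2=-P^\top V'\ge\frac N{4\pi}.$$

Finally, $P*P$ is a probability density with first Fourier coefficient $\hat P_1^2$. By Cauchy–Schwarz,

$$P^\top Y=\frac\pi2\operatorname{mean}\Big((P*P)\Big|\sin\frac\theta2\Big|\Big)\le\frac\pi2\sqrt{\frac{1-\hat P_1^2}2}\le\frac4N .\qquad ∎$$
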